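\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{{\mathbb R}}
\def\Sph{{\mathbb S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title[The Simons cone in Cheeger's problem]{The Simons cone in Cheeger's problem\\ for a mixture of two Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the Bayes region of a mixture of two nondegenerate Gaussians is a Cheeger set. Its boundary must then be a hyperplane, a round cylinder, or a cylinder over a Simons cone, and all three types occur. For the mixture on $\R^m\times\R^m$ with density proportional to
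$$e^{-(|u|^2+|v|^2)/2}\cosh\bigl(\tfrac\rho2(|u|^2-|v|^2)\bigr),\qquad 0<\rho<1,$$
we prove that the two sides of the cone $|u|=|v|$ are the only Cheeger sets if $m\ge6$ and $\rho\ge\tanh(7/\sqrt m)$, or if $m=5$ and $\rho$ is close to $1$. In these cases we obtain the Cheeger constant in closed form. For $m\le4$ and $\rho$ close to $1$ the cone is not optimal. As $m\to\infty$, it becomes optimal at the sharp threshold $m\rho^2=\log2$.
\end{abstract}

\maketitle

\section{Introduction and results}

Let $\mu$ be a probability measure on $\R^n$ with a smooth positive density $w$. For a set $E$ of locally finite perimeter and an open set $D$, put $P_\mu(E;D)=\int_{\partial^*E\cap D}w\,d\mathcal H^{n-1}$ and $P_\mu(E)=P_\mu(E;\R^n)$. The Cheeger constant is
$$
h_\mu=\inf_{0<\mu(E)<1}\frac{P_\mu(E)}{\min\{\mu(E),1-\mu(E)\}}.
$$
The quotient is the Cheeger ratio of $E$, and its minimizers are the Cheeger sets. Sets that differ by a null set are identified. The lower Minkowski content dominates $P_\mu$, agrees with it on the quadric regions below, and gives the same Cheeger constant \cite{ADG}. Our results therefore hold for that notion of perimeter as well.

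Consider a mixture
\begin{equation}\label{eq:general}
\mu=p\gamma_1+(1-p)\gamma_2,\qquad 0<p<1,
\end{equation}
of two nondegenerate Gaussian densities. Liehr \cite{Liehr} found all Cheeger sets of $\mu$ when both covariances are the identity. They are half-spaces. For $p=\frac12$ and means $a\ne b$, he showed that $h_\mu=\sqrt{2/\pi}\,e^{-|a-b|^2/8}$ and that the cut is the perpendicular bisector of $a$ and $b$. In this case the Cheeger problem, which sees only the sum \eqref{eq:general}, recovers the \emph{Bayes region}
$$
\mathcal B=\{p\gamma_1>(1-p)\gamma_2\},
$$
the best rule for telling the two summands apart. For general covariances $\partial\mathcal B$ is a quadric. This suggests the question studied here: \emph{which quadrics can be at once the Bayes boundary and the Cheeger cut of a mixture of two Gaussians?}

For unequal covariances, the earlier results known to us are estimates. Poincar\'e inequalities for mixtures are proved in \cite{CM,Sch}, and \cite{BX} relates the failure of log-concavity of a mixture to separation by a quadratic classifier. The answer to our question also involves a second circle of results, because one of the quadrics is singular. The Simons cone
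$$
\Sigma_m=\{(u,v)\in\R^m\times\R^m:|u|=|v|\}
$$
minimizes Euclidean area for $m\ge4$ \cite{BDG,DPP}. It is a volume-constrained local minimizer in suitable nonconvex domains \cite{SZ}. Singular isoperimetric regions were constructed by Niu \cite{Niu} and by Marshall-Stevens and Niu \cite{MN1,MN2}, in Riemannian metrics built for the purpose. We show that two Gaussians in Euclidean space suffice to make the entire cone the unique global solution.

\subsection{Main results}
The first theorem lists the possible shapes.

\begin{theorem}\label{thm:1}
Let $\mu$ be as in \eqref{eq:general} and suppose that $\mathcal B$ is a Cheeger set. Then, up to a similarity, $\partial\mathcal B$ is
\begin{enumerate}
\item a hyperplane, or
\item $\Sph^{k-1}\times\R^{n-k}$ with $1\le k\le n$, or
\item $\Sigma_m\times\R^{n-2m}$ with $m\ge4$.
\end{enumerate}
Each type occurs: hyperplanes for every $n$, the sphere $\Sph^{n-1}$ for all large $n$, and $\Sigma_m$ for every $m\ge5$.
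\end{theorem}

In particular, the Lawson cones with factors of different dimensions never occur, even when they minimize area. To describe the mixtures of type (3), let $0<\rho<1$. For $(u,v)\in\R^m\times\R^m$ write
$$
s=|u|,\qquad t=|v|,\qquad r^2=s^2+t^2,\qquad q=\tfrac12(s^2-t^2).
$$
With $c_\rho=(2\pi)^{-m}(1-\rho^2)^{m/2}$, define
\begin{equation}\label{eq:mu}
\gamma_1=c_\rho e^{-r^2/2+\rho q},\qquad \gamma_2=c_\rho e^{-r^2/2-\rho q},\qquad \mu=\tfrac12(\gamma_1+\gamma_2).
\end{equation}
Thus $w=c_\rho e^{-r^2/2}\cosh(\rho q)$. Corresponding coordinates of $u+v$ and $u-v$ have correlation $\rho$ under $\gamma_1$ and $-\rho$ under $\gamma_2$. The two sides of $\Sigma_m$ are $C^\pm=\{\pm q>0\}$, and $\mathcal B=C^+$. Put
$$
\Theta_m=\frac{2\,\Gamma(\frac{m+1}2)\,\Gamma(m-\frac12)}{\Gamma(\frac m2)\,\Gamma(m)}.
$$

\begin{theorem}\label{thm:2}
Let $\mu$ be the mixture \eqref{eq:mu}.
\begin{enumerate}
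\item Suppose that $m\ge6$ and $\rho\ge\tanh(7/\sqrt m)$, or that $m=5$ and $\rho$ is sufficiently close to $1$. Then the Cheeger sets of $\mu$ are exactly $C^+$ and $C^-$, and
$$
h_\mu=\sqrt{2/\pi}\;\Theta_m\,(1-\rho^2)^{m/2}.
$$
\item If $m\le3$, or if $m=4$ and $\rho$ is sufficiently close to $1$, then $C^\pm$ are not Cheeger sets.
\end{enumerate}
\end{theorem}

For well separated components the critical dimension is therefore $10$, whereas for Euclidean area it is $8$. In high dimension we can locate the transition.

\begin{theorem}\label{thm:3}
For every $\eta>0$ there is $m_0$ such that the mixture \eqref{eq:mu} has the following properties for $m\ge m_0$.
\begin{enumerate}
\item If $m\rho^2\ge\log2+\eta$, the Cheeger sets are exactly $C^+$ and $C^-$.
\item If $m\rho^2\le\log2-\eta$, then $C^\pm$ are not Cheeger sets.
\end{enumerate}
Moreover, if $m\to\infty$ and $\sqrt m\,\rho\to\delta\in[0,\infty)$, then
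$$
h_\mu\longrightarrow\sqrt{2/\pi}\,\min\bigl\{1,\sqrt2\,e^{-\delta^2/2}\bigr\}.
$$
\end{theorem}

The second term is Liehr's formula with $|a-b|=2\delta$, multiplied by $\sqrt2$. Indeed, in this limit the law of $q/\sqrt m$ is his symmetric mixture, and the gradient of $q/\sqrt m$ typically has length $\sqrt2$.

We do not determine all parameters that lead to types (1) and (2) in Theorem \ref{thm:1}. We also leave open whether type (3) can occur with $m=4$, for instance in \eqref{eq:mu} with an intermediate value of $\rho$.

\subsection{Outline and proof approach}
As in \cite{Liehr}, we sort competitors by the position of $\gamma_1(E)$ and $\gamma_2(E)$ relative to $\frac12$. The shift inequality used there is not available. Section \ref{sec:iso} replaces it by a divergence-free field that calibrates the cone inside a wedge. The field is cut off outside the wedge, and a Hardy inequality pays for the error. Near the threshold this field is no longer a calibration. Section \ref{sec:high} treats that range by slicing along circular arcs and applying Bobkov's inequality on the cone itself, in the spirit of the tensorization arguments of Barthe and Maurey \cite{BM}. Theorem \ref{thm:1} is proved in Section \ref{sec:class}, and Theorems \ref{thm:2} and \ref{thm:3} in Section \ref{sec:final}.

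\section{Isoperimetric inequalities}\label{sec:iso}

\subsection{Preliminaries}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}$. Then $I''=-1/I$ and
\begin{equation}\label{eq:I}
I(x)\ge4\varphi(0)\,x(1-x).
\end{equation}
Indeed, the difference of the two sides vanishes at $0$, has a double zero at $\frac12$, and is first concave and then convex on $[0,\frac12]$.

Let $\nu$ be a probability measure with density $e^{-V}$ on an open convex set, where $\nabla^2V\ge a^2\,\mathrm{Id}$ and $a>0$. Alternatively, let $\nu$ be uniform on $\Sph^{k-1}$, $k\ge3$, and let $a=\sqrt{k-2}$. In both cases Bobkov's inequality \cite{Bob,BL,Caf} states that
\begin{equation}\label{eq:bob}
I\Bigl(\int f\,d\nu\Bigr)\le\int\sqrt{I(f)^2+a^{-2}|\nabla f|^2}\,d\nu
\end{equation}
for locally Lipschitz $f$ with values in $[0,1]$. It passes to products, with the gradient terms of the factors added. By \eqref{eq:I} and the coarea formula, it implies
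\begin{equation}\label{eq:poinc}
\int\Bigl|f-\int f\,d\nu\Bigr|\,d\nu\le\frac{\sqrt{\pi/2}}a\int|\nabla f|\,d\nu,\qquad h_\nu\ge a\sqrt{2/\pi}.
\end{equation}
We pass from functions to sets by the usual approximation of $1_E$ by smooth $f_i$ with values in $[0,1]$, where $f_i\to1_E$ almost everywhere and the weighted total variations converge.

In Sections \ref{sec:iso} and \ref{sec:high}, $\mu$ is the mixture \eqref{eq:mu} and $P_0=P_\mu(C^+)$. By symmetry $\mu(C^\pm)=\frac12$, so $C^\pm$ have Cheeger ratio $2P_0$.

\begin{lemma}\label{lem:basic}
Let $m\ge2$.
\begin{enumerate}
\item $P_0=\varphi(0)\Theta_m(1-\rho^2)^{m/2}$. Moreover $\Theta_m\le2$, and $\Theta_m\to\sqrt2$ as $m\to\infty$.
\item If $\gamma_1(E)$ and $\gamma_2(E)$ are both at most $\frac12$, or both at least $\frac12$, then the Cheeger ratio of $E$ is at least $\sqrt{2(1-\rho)/\pi}$. This applies whenever $|\mu(E)-\frac12|\ge\frac14$.
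\end{enumerate}
\end{lemma}

\begin{proof}
We have $P_0=c_\rho2^{1-m}|\Sph^{m-1}|^2\int_0^\infty r^{2m-2}e^{-r^2/2}\,dr$, and the duplication formula gives the stated value. The rest of (1) follows from $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, which is asymptotically an equality. For (2), apply \eqref{eq:poinc} to each component with $a^2=1-\rho$ and add.
\end{proof}

We also need relative inequalities on certain nonconvex domains.

\begin{lemma}\label{lem:hardy}
Let $k\ge5$, $l\ge0$ and $b\ge a>0$. Let $\nu$ be the Gaussian measure on $\R^k\times\R^l$ with density proportional to $e^{-(a^2|u|^2+b^2|v|^2)/2}$. Let $K\subset(0,\infty)\times\R^l$ be open, convex and stable under increasing the first coordinate. Suppose that $D=\{(u,v):(|u|,v)\in K\}$ has $\nu(D)\ge\frac12$. Then
\begin{equation}\label{eq:rel}
\min\{\nu(D\cap E),\nu(D\setminus E)\}\le\frac9a\,P_\nu(E;D).
\end{equation}
If $\nu(D\cap E)\le\frac12\nu(D)$, then also
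\begin{equation}\label{eq:hardy}
\int_{D\cap E}\frac{d\nu}{|u|}\le\frac{25}{\sqrt k}\,P_\nu(E;D).
\end{equation}
\end{lemma}

\begin{proof}
Write $u=s\omega$ with $\omega\in\Sph^{k-1}$. The normalized restriction $\nu_D$ is the product of the uniform measure in $\omega$ and a measure $\nu_0$ on $K$, which satisfies \eqref{eq:poinc} with constant $a$. By Markov's inequality, $B=\{s\le2\sqrt k/a\}$ has $\nu_0(B)\ge\frac12$. For smooth bounded $f$, let $f_B(\omega)$ be its $\nu_0$-average over $B$. This differs from $\int f\,d\nu_0$ by at most $\int|f-\int f\,d\nu_0|\,d\nu_0$. Hence
$$
\int|f-f_B|\,d\nu_0\le\frac{2\sqrt{\pi/2}}a\int|\nabla f|\,d\nu_0,\qquad
|\nabla_\omega f_B|\le\frac{4\sqrt k}a\int|\nabla f|\,d\nu_0.
$$
Applying \eqref{eq:poinc} to $f_B$ on the sphere, we get
$$
\inf_c\int|f-c|\,d\nu_D\le\frac{\sqrt{\pi/2}}a\Bigl(2+4\sqrt{\tfrac k{k-2}}\Bigr)\int|\nabla f|\,d\nu_D\le\frac9a\int|\nabla f|\,d\nu_D.
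$$
This gives \eqref{eq:rel}.

Next, the field $Y=\min\{1,\sqrt{k-2}/(as)\}\,\omega$ satisfies $|Y|\le1$ and
$$
\dv Y-a^2u\cdot Y\ge\frac{k-2}s-2a\sqrt{k-2}.
$$
Integrate by parts along the half-lines of $K$ in the $s$-direction. The boundary term has a favourable sign because $Y$ points into $D$. Thus, for $f\ge0$,
$$
(k-2)\int_D\frac fs\,d\nu\le\int_D|\nabla f|\,d\nu+2a\sqrt{k-2}\int_Df\,d\nu.
$$
Together with \eqref{eq:rel}, this yields \eqref{eq:hardy} with constant $(1+18\sqrt{k-2})/(k-2)\le25/\sqrt k$.
\end{proof}

\subsection{An isoperimetric inequality for $\mu$}
Fix $\beta\in[1,2]$ and let $M=\bigl(\frac12(s^{-\beta}+t^{-\beta})\bigr)^{-1/\beta}$. On $\{st\neq0\}$ define
$$
X=\sqrt2\,c_\rho\,\frac{M^{2m-2}e^{-M^2}}{(st)^{m-1}}\Bigl(M_t\,\frac us,\;-M_s\,\frac vt\Bigr).
$$
This field comes from pulling back the weighted area form of $\Sigma_m$ by the retraction $(s,t)\mapsto(M,M)$. Such retractions are Lawlor's tool for proving that cones minimize area \cite{Law}. For $\beta=2$ the direction of $X$ is that of $\nabla(s^4-t^4)$, the field of De Philippis and Paolini \cite{DPP}.

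Put $y=\log(s/t)$ and
$$
c(y)=\cosh(\beta y/2)^{2/\beta},\qquad
T(y)=\frac{\cosh y-1/c(y)}{\sinh y},\qquad
J(y)=\frac{\sqrt{\cosh((\beta+1)y)}}{c(y)^{m-1+(\beta+1)/2}}.
$$
The Legendre transform of $\log\cosh$ is $\mathcal E(x)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}$ for $|x|\le1$. The series shows that
\begin{equation}\label{eq:E}
\mathcal E(x)\le x^2\log2,\qquad \mathcal E(x)\le-\tfrac12\log(1-x^2).
\end{equation}
Where $|T|\le\rho$, define the even function $R=J\exp\mathcal E(T/\rho)$.

\begin{lemma}\label{lem:X}
The field $X$ is divergence-free. On $\Sigma_m\setminus\{0\}$ it equals $w$ times the inner unit normal of $C^+$. Wherever $|T(y)|\le\rho$, we have $|X|\le R(y)\,w$.
\end{lemma}

\begin{proof}
Let $\Psi'(x)=\sqrt2c_\rho x^{2m-2}e^{-x^2}$. Then
$(st)^{m-1}\dv X=\partial_s\partial_t\Psi(M)-\partial_t\partial_s\Psi(M)=0$.
On the cone, $M=s=t$ and $M_s=M_t=\frac12$, which gives the second claim. In general
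$$
M^2=\frac{st}c,\qquad 2|\nabla M|^2=\frac{\cosh((\beta+1)y)}{c^{\beta+1}},\qquad \frac{r^2}2=st\cosh y,\qquad q=st\sinh y.
$$
Therefore $|X|/w=J\,e^{qT}/\cosh(\rho q)$. Now take the supremum over $q$.
\end{proof}

\begin{proposition}\label{prop:cal}
Let $m\ge5$. Suppose that $\beta\in[1,2]$ and $0<y_0<y_1$ satisfy
\begin{enumerate}
\item[(a)] $\Theta_m(1-\rho^2)^{m/2}\le\frac14\sqrt{1-\rho}$ and $\tanh y_0\le\rho$;
\item[(b)] $T\le\rho$ and $R<1$ on $(0,y_1]$;
\item[(c)] $R\le\frac12$ on $[y_0,y_1]$, and $N:=\int_{y_0}^{y_1}\frac{dy}{e^yR(y)}\ge\frac{300}{\sqrt m}$.
\end{enumerate}
Then every $E$ with $\gamma_1(E)\ge\frac12\ge\gamma_2(E)$ has $P_\mu(E)\ge P_0$, with equality only for $E=C^+$. The Cheeger sets of $\mu$ are exactly $C^\pm$.
\end{proposition}

\begin{proof}
Let $E$ be such a set with $P_\mu(E)\le P_0$. We show that $E=C^+$. By \eqref{eq:poinc}, Lemma \ref{lem:basic}(1) and (a),
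$$
\gamma_1(E^c)+\gamma_2(E)\le\frac{2P_0}{\sqrt{2(1-\rho)/\pi}}\le\frac14.
$$
Let $D^+=\{s>e^{y_0}t\}$, $D^-=\{t>e^{y_0}s\}$ and $D=D^+\cup D^-$. Under $\gamma_1$ the median of $s/t$ is $\sqrt{(1+\rho)/(1-\rho)}\ge e^{y_0}$. Hence $\gamma_1(D^+)=\gamma_2(D^-)\ge\frac12$. We may thus apply \eqref{eq:hardy} to $(\gamma_1,D^+,E^c)$ and, with $u$ and $v$ exchanged, to $(\gamma_2,D^-,E)$. Since $w\le\gamma_1\le2w$ on $D^+$ and $w\le\gamma_2\le 2w$ on $D^-$,
\begin{equation}\label{eq:absorb}
\int_{D^+\setminus E}\frac{d\mu}s+\int_{D^-\cap E}\frac{d\mu}t\le\frac{50}{\sqrt m}\,P_\mu(E;D).
\end{equation}

Let $\chi$ be the even function that equals $1$ on $[0,y_0]$, equals $0$ on $[y_1,\infty)$, and has $\chi'=-1/(Ne^yR)$ in between. The field $Y=\chi(y)X$ is locally Lipschitz away from the origin, and $|Y|\le\chi Rw\le w$. Its divergence is $\chi'\,\nabla y\cdot X$, which vanishes outside $D$. On $D^+$ we have $s|\nabla y|=\sqrt{1+e^{2y}}\le\sqrt2e^y$, and so $|\dv Y|\le\sqrt2\,w/(Ns)$. The symmetric bound holds on $D^-$. By \eqref{eq:absorb} and (c),
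$$
\int_{E\Delta C^+}|\dv Y|\le\frac{50\sqrt2}{300}\,P_\mu(E;D)\le\frac12\int_{\partial^*E}(1-\chi R)\,w\,d\mathcal H^{n-1}.
$$
Since $Y$ is bounded and $Y$ and $\dv Y$ are integrable, the divergence theorem applies to $E$ and to $C^+$. It gives
$$
\int_{\partial^*E}\chi Rw\,d\mathcal H^{n-1}\ge-\int_E\dv Y,\qquad P_0=-\int_{C^+}\dv Y.
$$
Consequently
$$
P_\mu(E)-P_0\ge\frac12\int_{\partial^*E}(1-\chi R)\,w\,d\mathcal H^{n-1}.
$$
By (b), the integrand is positive off $\Sigma_m$. So $1_E$ is constant on each of the connected sets $C^\pm$, and the condition on $\gamma_1(E)$ and $\gamma_2(E)$ forces $E=C^+$.

It follows that a set with $\gamma_1(E)\ge\frac12\ge\gamma_2(E)$, or the complement of one, has Cheeger ratio at least $2P_0$, with equality only for $C^\pm$. All other sets have ratio larger than $2P_0$, by Lemma \ref{lem:basic} and (a).
\end{proof}

\section{The high-dimensional regime}\label{sec:high}

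Throughout this section, $m\to\infty$ along a sequence and $\sqrt m\,\rho\to\delta\in[0,\infty)$. The letters $C$ and $c$ denote positive constants that depend only on $\delta$. Put $K_\delta=e^{\delta^2/2}/\sqrt2$, so that $P_0\to\varphi(0)/K_\delta$.

\begin{proposition}\label{prop:high}
\begin{enumerate}
\item If $\delta^2>\log2$, then for all large $m$ and every set $E$,
$$
P_\mu(E)\ge P_0\bigl(1-6(\mu(E)-\tfrac12)^2\bigr),
$$
with equality only for $E=C^\pm$.
\item If $\delta^2\le\log2$, then $P_\mu(E)\ge I(\mu(E))-o(1)$, uniformly in $E$.
\end{enumerate}
\end{proposition}

The proof needs three lemmas. Put
$$
\psi(\xi)=\min\{\xi^2,1\},\qquad j(\xi)=e^{-\xi^2/2}\cosh(\delta\xi),\qquad Z=\int_\R j=\sqrt{2\pi}\,e^{\delta^2/2}.
$$
Then $j/Z$ is the symmetric mixture on the line, with distribution function $\Lambda(\xi)=\frac12(\Phi(\xi-\delta)+\Phi(\xi+\delta))$. With $\eps=0$, the first lemma is a Lipschitz transport bound of the kind studied in \cite{MS}. We need a strict form.

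\begin{lemma}\label{lem:1d}
We have $I(\Lambda)\le\varphi(0)(1-2\eps\psi)\,j$ on $\R$, for some $\eps>0$ if $\delta>0$, and for $\eps=0$ if $\delta=0$.
\end{lemma}

\begin{proof}
The case $\delta=0$ is an identity, so let $\delta>0$. Put $\tau=\Phi^{-1}\circ\Lambda$, so that $I(\Lambda)=\varphi(0)\,j\,\tau'(0)/\tau'$. The function $k=\log\tau'$ is even. Concavity of $I$ gives $k\le0$, and then $|\tau(\xi)-\xi|\le\delta$ gives $\limsup_{\xi\to\infty}k=0$. At a critical point of $k$,
$$
k''=-1+\delta^2\cosh^{-2}(\delta\xi)+e^{2k}.
$$
Suppose that $k$ is not nondecreasing on $[0,\infty)$. Then it has a local minimum at some $\xi_1>0$ and a local maximum at some $\xi_0\in[0,\xi_1)$, with $k(\xi_0)>k(\xi_1)$. This gives $0\ge k''(\xi_0)>k''(\xi_1)\ge0$, a contradiction. Since also $k''(0)=e^{-\delta^2}-1+\delta^2>0$, we obtain $k-k(0)\ge c\psi$. The lemma follows.
\end{proof}

We use the coordinates $r$, $\omega=(u/s,v/t)\in(\Sph^{m-1})^2$ and $\xi$, where
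$$
q=\tfrac12r^2\sin(\xi/\sqrt m),\qquad |\xi|<\ell:=\tfrac\pi2\sqrt m.
$$
Let $\alpha$ be the probability measure proportional to $r^{2m-2}e^{-r^2/2}\,dr\,d\omega$. This is the normalized weighted area of $\Sigma_m$. Then $d\mu=w_r(\xi)\,d\xi\,d\alpha$, where
$$
w_r=\frac{P_0\,r}{2\sqrt m}\,j_r,\qquad j_r(\xi)=\cos^{m-1}(\xi/\sqrt m)\cosh\bigl(\tfrac12\rho r^2\sin(\xi/\sqrt m)\bigr).
$$
By Bernoulli's inequality, $j_r\ge1-\xi^2/2$ on $[-1,1]$. The gradient is given by
\begin{equation}\label{eq:grad}
\frac{r^2}{4m}|\nabla f|^2=f_\xi^2+\frac{r^2}{4m}\Bigl(f_r^2+\frac{|\nabla_{\omega_1}f|^2}{s^2}+\frac{|\nabla_{\omega_2}f|^2}{t^2}\Bigr).
\end{equation}
For an even function $k$ on $(-\ell,\ell)$, define
$$
\|k\|_r=\sup_{[-1,1]}|k|+\int_{-\ell}^\ell|k|+\sup_{1\le\xi<\ell}\frac1{j_r(\xi)}\int_\xi^\ell|k|.
$$

\begin{lemma}\label{lem:comp}
For smooth $f:(-\ell,\ell)\to[0,1]$, let $g=\int_{-1}^1(f-\frac12)\,d\xi$ and $\sigma=\int\psi j_r|f'|\,d\xi$. Then, for even $k$,
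$$
\Bigl|\int(f-\tfrac12)k\,d\xi-\frac g2\int k\,d\xi\Bigr|\le10\,\|k\|_r\sqrt\sigma.
$$
\end{lemma}

\begin{proof}
Subtracting $\frac12(\int k)1_{[-1,1]}$ from $k$ multiplies its norm by at most $\frac52$. It therefore suffices to prove $|\int fk|\le4\sqrt\sigma$ when $\int k=0$ and $\|k\|_r=1$. This is clear for $\sigma\ge1$. The primitive $k_1(\xi)=\int_0^\xi k=-\int_\xi^\ell k$ satisfies $|k_1|\le2\sqrt\psi\,j_r$. For $0<x\le1$,
$$
\int_0^\ell fk=\int_0^x(f-f(x))\,k-\int_x^\ell f'k_1,
$$
and $\sqrt\psi\le\psi/x$ on $[x,\ell)$. Adding the same estimate on $(-\ell,0)$ gives $|\int fk|\le2x+2\sigma/x$. Now let $x\to\sqrt\sigma$.
\end{proof}

To separate the typical radii from the others, put
$$
r_0=\sqrt{2m-1},\qquad \zeta(r)=\min\{1,(r-r_0)^2/\sqrt m\},\qquad W=\{\zeta<1\}.
$$
Under $\alpha$, the variable $r^2$ is $\chi^2_{2m-1}$. Hence $\int(r-r_0)^2d\alpha\le2$ and $\int\zeta\,d\alpha\to0$. For fixed $L\ge1$, let $\lambda=Z_L^{-1}j\,1_{[-L,L]}$, where $Z_L=\int_{-L}^Lj$. Uniformly for $r\in W$ and $|\xi|\le L$,
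\begin{equation}\label{eq:typ}
\frac{r^2}{2m},\ \frac{s^2}m,\ \frac{t^2}m\longrightarrow1,\qquad j_r=(1+o(1)\psi)\,j.
\end{equation}
The last relation holds because $j_r/j$ is even, equals $1$ at the origin, and tends to $1$ in $C^2[-L,L]$.

\begin{lemma}\label{lem:norm}
For fixed $L\ge1$, all large $m$ and all $r\in W$, we have $\|\lambda\|_r\le C$ and $\|w_r-\lambda\|_r\le C/L$. Moreover $\int\zeta^2\|w_r\|_r^2\,d\alpha\to0$.
\end{lemma}

\begin{proof}
Let $\delta_r=\rho r^2/(2\sqrt m)$. Since $\tan x\ge x$ and $\log\cosh$ is $1$-Lipschitz,
\begin{equation}\label{eq:decay}
j_r(\xi+x)\le j_r(\xi)\exp\bigl(-\tfrac12\xi x-\tfrac14x^2+\delta_r\min\{x,\sqrt m\}\bigr),\qquad \xi,x\ge0.
\end{equation}
On $W$ the number $\delta_r$ is bounded. So there $j_r(\xi+x)\le Cj_r(\xi)$ and $\int_\xi^\ell j_r\le Cj_r(\xi)/(1+\xi)$. These bounds give $\|j_r\|_r\le C$ and $\|j_r1_{|\xi|>L}\|_r\le C/L$. Also $P_0r/(2\sqrt m)\to1/Z$ on $W$, and $|Z_L^{-1}-Z^{-1}|\le C/L$. With \eqref{eq:typ}, this proves the first two claims.

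For arbitrary $r$, \eqref{eq:decay} gives
$$
\|j_r\|_r\le C\int_0^\infty\exp\bigl(-\tfrac14x^2+\delta_r\min\{x,\sqrt m\}\bigr)\,dx.
$$
For $0\le x\le\sqrt m$ and $\rho\le\frac1{16}$, we have
$\int e^{8\delta_rx}\,d\alpha=(1-8\rho x/\sqrt m)^{-(2m-1)/2}\le e^{Cx}$.
By Minkowski's inequality, $\|j_r\|_r$ is bounded in $L^8(\alpha)$. So is $r/\sqrt m$. Hence $\|w_r\|_r$ is bounded in $L^4(\alpha)$, and the last claim follows from $\int\zeta^4d\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:high}]
\emph{Claim (1).} Here $K_\delta>1$. Choose $\eps\in(0,\frac12]$ as in Lemma \ref{lem:1d}, so small that we can fix $K$ with $1<K<(1-\eps)K_\delta$. Both depend only on $\delta$. We take $L$ large, and then $m$ large.

Let $f:\R^{2m}\to[0,1]$ be smooth with compact support, and put
$$
\bar f=\int f\,d\mu,\qquad \mathcal P=\frac1{P_0}\int|\nabla f|\,d\mu,\qquad \mathcal M=\frac1{P_0}\int\psi(\xi)|\nabla f|\,d\mu.
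$$
For each $(r,\omega)$, define $g$ and $\sigma$ as in Lemma \ref{lem:comp}. Let $F=\int f\lambda\,d\xi$ and
$$
e_0=\frac1{\varphi(0)}\int I(f)\bigl(\lambda+\tfrac121_{[-1,1]}\bigr)d\xi,\qquad
e=e_0+\frac r{2\sqrt m}\int(1-\eps\psi)\,j_r\,|\nabla f|\,d\xi.
$$
The term $e_0$ will disappear when $f$ approaches an indicator function. By definition,
\begin{equation}\label{eq:split}
\mathcal P+\int e_0\,d\alpha=\int e\,d\alpha+\eps\mathcal M,\qquad \int\sigma\,d\alpha\le\mathcal M.
\end{equation}

\emph{Step 1: typical radii.} Let $r\in W$, and let $\Lambda_L$ be the distribution function of $\lambda$. It is farther from $\frac12$ than $\Lambda$ is. So Lemma \ref{lem:1d} and \eqref{eq:typ} give $I(\Lambda_L)\le\varphi(0)(1-\eps\psi)j_r$ on $[-L,L]$. Applying \eqref{eq:bob} for the standard Gaussian to $f\circ\Lambda_L^{-1}\circ\Phi$, we get
$$
I(F)\le\int I(f)\lambda\,d\xi+\int_{-L}^L|f_\xi|\,I(\Lambda_L)\,d\xi
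\le\varphi(0)\Bigl(e_0+\int_{-L}^L(1-\eps\psi)j_r|f_\xi|\,d\xi\Bigr).
$$
Write $|\nabla_0f|^2=f_r^2+|\nabla_\omega f|^2/(m-2)$. By \eqref{eq:typ}, the expression \eqref{eq:grad} is at least $f_\xi^2+(\frac12-o(1))|\nabla_0f|^2$ for $|\xi|\le L$. Also $Z_L|\nabla_0F|\le\int_{-L}^Lj|\nabla_0f|\,d\xi$, and $\varphi(0)Z_L/\sqrt2\to K_\delta$ as $L\to\infty$. The triangle inequality for $\R^2$-valued integrals now gives
\begin{equation}\label{eq:slice}
\varphi(0)\,e\ge\sqrt{I(F)^2+K^2|\nabla_0F|^2}\ge K\sqrt{I(F)^2+|\nabla_0F|^2}-(K-1)I(F).
\end{equation}

Let $b=\int(1-\zeta)\,d\alpha=1-o(1)$ and $\alpha_0=b^{-1}(1-\zeta)\alpha$. Since $1-\zeta$ is concave on $W$, the radial factor of $\alpha_0$ satisfies \eqref{eq:bob} with $a=1$. Hence $\alpha_0$ satisfies \eqref{eq:bob} with gradient term $|\nabla_0F|^2$. Write $\int F\,d\alpha_0=\frac12+d$. From $I''\le-1/\varphi(0)$ we get
$$
\int I(F)\,d\alpha_0\le I(\tfrac12+d)-\frac{\Var_{\alpha_0}F}{2\varphi(0)}.
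$$
Integrating \eqref{eq:slice} and using \eqref{eq:I}, we conclude that
\begin{equation}\label{eq:step1}
\int(1-\zeta)(e-1)\,d\alpha\ge b\bigl(-4d^2+(K-1)\Var_{\alpha_0}F\bigr).
\end{equation}

\emph{Step 2: the remaining radii.} Let $r>0$ be arbitrary. On $[-1,1]$ we have $(1-\eps\psi)j_r\ge(1-\xi^2/2)^2\ge\max\{1-\xi^2,\frac14\}$. Let $U$ and $U'$ be independent and uniform on $[-1,1]$. Then
$$
1-g^2=4\,\mathbb E\bigl[f(U)(1-f(U))\bigr]+2\,\mathbb E\bigl(f(U)-f(U')\bigr)^2\le e_0+\int_{-1}^1(1-\xi^2)|f_\xi|\,d\xi.
$$
Here we used \eqref{eq:I}, and bounded the square by $|f(U)-f(U')|$. Since $|g_r|\le\int_{-1}^1|f_r|\,d\xi$, it follows from \eqref{eq:grad} that
$$
e\ge\sqrt{(1-g^2)^2+\frac{r^2}{64m}\,g_r^2}\ge(1-g^2)^{3/2}+\frac r{8\sqrt m}|gg_r|\ge1-2g^2+\frac r{16\sqrt m}|(g^2)_r|.
$$
Integration by parts against the function $\operatorname{sgn}(r-r_0)\zeta$ gives
$$
\int\zeta\,r\,|(g^2)_r|\,d\alpha\ge\int g^2\bigl(\zeta|r^2-r_0^2|-r|\zeta'|\bigr)\,d\alpha.
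$$
Uniformly in $r$, we have $r|\zeta'|/\sqrt m=o(1)$ and
$\zeta|r^2-r_0^2|/(16\sqrt m)\ge\zeta|r-r_0|/16\ge3\zeta-o(1)$.
The last bound holds because $\zeta=o(1)$ when $|r-r_0|\le48$. Therefore
\begin{equation}\label{eq:step2}
\int\zeta(e-1)\,d\alpha\ge\int\zeta g^2\,d\alpha-o(1)\int g^2\,d\alpha.
\end{equation}

\emph{Step 3: the volume.} Put $\mathcal D=\Var_{\alpha_0}F+\int\zeta g^2\,d\alpha+\mathcal M$. Lemmas \ref{lem:comp} and \ref{lem:norm} give $|F-\frac12-\frac g2|\le C\sqrt\sigma$ on $W$. Hence
\begin{equation}\label{eq:gD}
\int(g^2+\sigma)\,d\alpha\le C(\mathcal D+d^2).
\end{equation}
Combining \eqref{eq:split}, \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:gD}, we find for large $m$ that
\begin{equation}\label{eq:coer}
\mathcal P+\int e_0\,d\alpha\ge1-5d^2+c\,\mathcal D,
\end{equation}
where $c$ does not depend on $L$. Now write $w_r=(1-\zeta)\lambda+k_r$, with $k_r=(1-\zeta)(w_r-\lambda)+\zeta w_r$. By Lemmas \ref{lem:comp} and \ref{lem:norm}, the Cauchy--Schwarz inequality and \eqref{eq:gD},
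$$
\bigl|\bar f-\tfrac12-bd\bigr|=\Bigl|\iint(f-\tfrac12)k_r\,d\xi\,d\alpha\Bigr|
\le10\int\|k_r\|_r\bigl(|g|+\sqrt\sigma\bigr)\,d\alpha\le\frac CL\sqrt{\mathcal D+d^2}.
$$
For large $L$ and then large $m$, this implies $5d^2\le6(\bar f-\frac12)^2+\frac c2\mathcal D$. So \eqref{eq:coer} yields
$$
\mathcal P+\int e_0\,d\alpha\ge1-6(\bar f-\tfrac12)^2+\tfrac c2\mathcal M.
$$
The choices of $L$ and $m$ did not depend on $f$. Let $f$ approximate $1_E$. Then $\int e_0\,d\alpha\to0$ by dominated convergence, and lower semicontinuity gives
$$
P_\mu(E)\ge P_0\bigl(1-6(\mu(E)-\tfrac12)^2\bigr)+\frac c2\int_{\partial^*E}\psi(\xi)\,w\,d\mathcal H^{n-1}.
$$
The last integral vanishes only if $E$ is $C^+$, $C^-$, $\emptyset$ or $\R^{2m}$. For the last two sets, the inequality in (1) is strict.

\emph{Claim (2).} Now $K_\delta\le1$. Take $\eps=0$ and any $0<K<K_\delta$. For large $L$ and then large $m$, the proof of \eqref{eq:slice} gives $\varphi(0)e\ge K\sqrt{I(F)^2+|\nabla_0F|^2}$ on $W$. Hence
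$\varphi(0)(\mathcal P+\int e_0\,d\alpha)\ge bK\,I(\frac12+d)$.
Since $\int|k_r|\,d\xi\le\|k_r\|_r$, Lemma \ref{lem:norm} gives $|\bar f-\frac12-d|\le C/L+o(1)$. Let $f$ approximate $1_E$. Then let $m\to\infty$, $L\to\infty$ and $K\to K_\delta$ in turn, using the uniform continuity of $I$.
\end{proof}

\section{Proof of Theorem \ref{thm:1}}\label{sec:class}

A Cheeger set minimizes perimeter among sets of its measure. We use two standard facts about such minimizers for a smooth positive density. First, the boundary is smooth outside a closed set of Hausdorff dimension at most $n-8$, which is empty for $n\le7$ \cite{Mor}. Second, the weighted mean curvature $\dv\mathbf n+\mathbf n\cdot\nabla\log w$, where $\mathbf n$ is the unit normal, equals one constant $H$ on the smooth part \cite{RCBM}. If a Cheeger set has measure different from $\frac12$, then the first variation of its ratio gives $|H|=h_\mu>0$.

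\begin{proof}[Proof that only the three types can occur]
Write $w=e^{-V}\cosh Q$, where $Q=\frac12\log\frac{p\gamma_1}{(1-p)\gamma_2}$. Both $V$ and $Q$ are polynomials of degree at most two, and $\mathcal B=\{Q>0\}$. Since $0<\mu(\mathcal B)<1$, the polynomial $Q$ takes both signs. It is therefore irreducible and sign-changing, or a product of two non-proportional affine functions. In either case it divides every polynomial that vanishes at its regular real zeros (see \cite[Section 4.5]{BCR}).

\emph{Step 1: the shape of the quadric.} Put
$$
A=\nabla^2Q,\qquad G=|\nabla Q|^2,\qquad S=\nabla Q\cdot A\nabla Q,\qquad U=\operatorname{tr}A-\nabla V\cdot\nabla Q.
$$
On $\{Q=0\}$ we have $\nabla\log w=-\nabla V$. With $\mathbf n=\nabla Q/|\nabla Q|$, the curvature condition reads
\begin{equation}\label{eq:cmc}
UG-S=HG^{3/2}.
\end{equation}
So $Q$ divides $(UG-S)^2-H^2G^3$. Hence $S=0$ at every \emph{complex} point where $Q=G=0$.

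If $A=0$, then $\partial\mathcal B$ is a hyperplane. Otherwise a rigid motion brings $Q$ to the form
$$
Q=\tfrac12\sum_{i\le d}a_ix_i^2+bx_{d+1}+c,\qquad a_i\ne0,
$$
with $b=0$ if $d=n$. Then $G=\sum a_i^2x_i^2+b^2$ and $S=\sum a_i^3x_i^2$. We regard the squares $x_i^2$ as independent complex variables. If $b\ne0$, the equation $Q=0$ only determines $x_{d+1}$. The nonzero linear form $S$ then vanishes on the affine hyperplane $G=0$, which misses the origin. This is impossible, so $b=0$.

If all $a_i$ are equal, we obtain type (2). Otherwise the linear parts of $Q$ and $G$ in the variables $x_i^2$ are independent, so $S=\kappa G+2\kappa'Q$ for constants $\kappa,\kappa'$. This means that $a_i^2=\kappa a_i+\kappa'$ and $\kappa'c=0$. Hence the $a_i$ take exactly two values, $\kappa'\neq0$, and $c=0$. Since $Q$ changes sign,
$$
Q=\tfrac12\bigl(a|u|^2-a'|v|^2\bigr),\qquad u\in\R^k,\quad v\in\R^l,\quad a,a'>0,
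$$
and $\kappa=a-a'$. The singular set $\{u=v=0\}$ has dimension $n-k-l$, so $k+l\ge8$. On the cone, \eqref{eq:cmc} becomes
$$
(k-1)a-(l-1)a'-\nabla V\cdot\nabla Q=H|\nabla Q|.
$$
Evaluate this at $\tau x$, where $x$ is a regular point of the cone and $\tau\in\R\setminus\{0\}$. The left side is a polynomial in $\tau$, and the right side is a multiple of $|\tau|$. It follows that $H=0$, that $(k-1)a=(l-1)a'$, and that $\nabla V\cdot\nabla Q$ vanishes on the cone. In particular $k,l\ge2$ and $\mu(\mathcal B)=\frac12$.

\emph{Step 2: $k=l$.} Suppose not. By symmetry we may assume $k<l$, so that $a>a'$. By divisibility, $\nabla Q\cdot\nabla V=2\kappa''Q$ for a constant $\kappa''$. The operator $\nabla Q\cdot\nabla$ multiplies a monomial of degree $i$ in $u$ and $i'$ in $v$ by $ia-i'a'$. This factor is nonzero for $1\le i+i'\le2$. Therefore $V$ is the sum of $\frac{\kappa''}2(|u|^2+|v|^2)$ and a function of the other variables.

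Write $|u|=r\sin(\theta/2)$ and $|v|=r\cos(\theta/2)$ with $0<\theta<\pi$. Then $Q$ is a positive multiple of $r^2(\cos\theta_0-\cos\theta)$, where $\cos\theta_0=\frac{l-k}{k+l-2}>0$. The angular Jacobian $\Omega=\sin^{k-1}(\theta/2)\cos^{l-1}(\theta/2)$ satisfies
$(\log\Omega)'=\frac{k+l-2}2\cdot\frac{\cos\theta-\cos\theta_0}{\sin\theta}$.
Hence, for $0<x<\theta_0$,
$$
\frac d{dx}\log\frac{\Omega(\theta_0+x)}{\Omega(\theta_0-x)}=\frac{k+l-2}2\cdot\frac{\sin(2\theta_0)(1-\cos x)}{\sin(\theta_0+x)\sin(\theta_0-x)}>0.
$$
Also $\cos\theta_0-\cos(\theta_0+x)>\cos(\theta_0-x)-\cos\theta_0$. So the reflection $\theta\mapsto2\theta_0-\theta$ maps $\{Q<0\}$ into $\{Q>0\}$, preserves $V$, and strictly increases both $\Omega$ and $\cosh Q$. This gives $\mu(\mathcal B)>\frac12$, a contradiction. Thus $k=l\ge4$ and $a=a'$, which is type (3).
\end{proof}

\begin{proof}[Proof that each type occurs]
Hyperplanes are provided by \cite[Theorem 1.2]{Liehr}. The cones are provided by Theorem \ref{thm:2}(1), whose proof does not use this section. For spheres, let $n\to\infty$, write $r=|x|$, and take
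$$
w\propto e^{-r^2/2}\cosh\tfrac14(r^2-r_*^2),\qquad n-2\le r_*^2\le n-1.
$$
This is a mixture \eqref{eq:general} of centred Gaussians with covariances $\frac23\mathrm{Id}$ and $2\,\mathrm{Id}$. Its Bayes region is the ball $\{r<r_*\}$, and $p/(1-p)=e^{r_*^2/2}3^{-n/2}\to0$.

Let $F$ and $F_1$ be the distribution functions of $r$ under $\mu$ and $\gamma_1$. On $(0,r_*]$ we have $pF_1'\le F'\le2pF_1'$. Under $\gamma_1$ and $\gamma_2$, the radius concentrates near $\sqrt{2n/3}$ and $\sqrt{2n}$ respectively. So $F(r_*)\to0$, and the Cheeger ratio of the ball,
$$
h:=F'(r_*)/F(r_*)\le4F_1'(r_*),
$$
is exponentially small. We have
$$
\frac{F''}{F'}=\frac{n-1}r-r+\frac r2\tanh\frac{r^2-r_*^2}4.
$$
By the intermediate value theorem, we can choose $r_*$ so that $(n-1)/r_*-r_*=h$.

We claim that $hF\le F'$ on $(0,r_*+2]$. For $|r-r_*|\le r_*/10$ and large $n$, concavity of $\tanh$ gives
$$
\Bigl|\frac{n-1}r-r-h\Bigr|\le3|r-r_*|\le0.45\,r_*\tanh\frac{r_*|r-r_*|}4\le\frac r2\Bigl|\tanh\frac{r^2-r_*^2}4\Bigr|.
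$$
So $(r-r_*)(F''-hF')\ge0$ there, and $F'-hF$ attains its minimum $0$ at $r_*$. For $r\le0.9r_*$, log-concavity of $F_1$ gives $F'/F\ge\frac12F_1'/F_1\ge\frac12F_1'(0.9r_*)$. This exceeds $h$, since $F_1'(r_*)/F_1'(0.9r_*)\to0$. The claim follows. Moreover, $F'$ increases on $[r_*,r_*+2]$, and $F''/F'\to\infty$ on $[r_*+\frac12,r_*+2]$. Hence $hF\le F'(r_*)+2hF'=o(1)F'$ on $[r_*+1,r_*+2]$.

Let $D=\{r>r_*+1\}$. Let $\chi(r)$ equal $1$ up to $r_*+1$, decrease linearly to $0$ at $r_*+2$, and vanish afterwards. Consider the field $Y=\chi\,\frac{hF}{F'}\,\frac xr$. Off $D$ it has $|Y|\le1$ and $w^{-1}\dv(wY)=h$. On $D$ it has $|Y|\le\frac12$ and $w^{-1}\dv(wY)\ge-o(1)$. The divergence theorem gives
$$
P_\mu(E)\ge h\,\mu(E)+\tfrac12P_\mu(E;D)-o(1)\,\mu(E\cap D).
$$
Suppose that $\mu(E)\le\frac12$. Since $p\to0$ and $\gamma_2(D)\to1$, we have $\gamma_2(D\cap E)\le2\gamma_2(D\setminus E)$. On $D$ we have $(1-p)\gamma_2\le w\le2(1-p)\gamma_2$. Thus \eqref{eq:rel}, with $k=n$ and $l=0$, bounds $\mu(E\cap D)$ by an absolute constant times $P_\mu(E;D)$. For large $n$ we obtain $P_\mu(E)\ge h\mu(E)$, so the ball is a Cheeger set.
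\end{proof}

\section{Proof of Theorem \ref{thm:2} and Theorem \ref{thm:3}}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:2}(1)]
We check the hypotheses of Proposition \ref{prop:cal}. The value of $h_\mu$ then follows from Lemma \ref{lem:basic}. For $\beta=2$,
$$
T=\tanh y,\qquad J=\sqrt{1+3T^2}\,(1-T^2)^{(m-1)/2}\le(1-T^2)^{(m-4)/2}.
$$
By \eqref{eq:E}, wherever $0\le T\le\rho$ we get
\begin{equation}\label{eq:R}
\log R\le-\Bigl(\frac{m-4}2-\frac{\log2}{\rho^2}\Bigr)T^2,\qquad e^yR\le8\cosh^{2-m}y.
\end{equation}

\emph{Case $m\ge6$.} Take $\beta=2$, $y_0=6/\sqrt m$ and $y_1=7/\sqrt m$. Then $T\le\rho$ on $[0,y_1]$. The functions $x^{-1}\tanh x$ and $x^{-2}\log\cosh x$ decrease on $(0,\infty)$. Hence
$$
(m-4)\rho^2\ge2\tanh^2(7/\sqrt6)>2\log2,\qquad \cosh^{m-2}(x/\sqrt m)\ge\cosh^4(x/\sqrt6).
$$
The first inequality and \eqref{eq:R} give (b). Since $\cosh\sqrt6>5$, the second gives $R\le8\cdot5^{-4}$ on $[y_0,y_1]$. With Jensen's inequality it also gives
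$$
\sqrt m\,N\ge\frac18\int_6^7\cosh^4(x/\sqrt6)\,dx\ge\frac18\cosh^4(6.5/\sqrt6)>\frac{7.1^4}8>300.
$$
This is (c). Condition (a) follows from
$$
\Theta_m(1-\rho^2)^{m/2}(1-\rho)^{-1/2}\le2\sqrt2\,(1-\rho^2)^{(m-1)/2}\le2\sqrt2\cdot5^{-4}.
$$

\emph{Case $m=5$.} Consider first the function $R$ at the limiting parameters $(\beta,\rho)=(2,1)$. By the second bound in \eqref{eq:R}, we can fix $y_0$ and $y_1=y_0+1$ so that (c) holds with strict inequalities. The second bound in \eqref{eq:E} gives, for $y\ne0$,
\begin{equation}\label{eq:m5}
R^2\le(1+3T^2)(1-T^2)^3=1-6T^4+8T^6-3T^8<1.
\end{equation}
For $(\beta,\rho)$ near $(2,1)$, we have $|T|<\rho$ on $[-y_1,y_1]$. There $\log R$ is even in $y$ and smooth in $(y,\beta,\rho)$. Taylor expansion gives $\log R=b_2y^2+b_4y^4$, where $b_4$ is a continuous function of $(y,\beta,\rho)$ and
$$
b_2=\frac{(\beta+1)^2}4-\frac{\beta(\beta+9)}8+\frac{(\beta+2)^2}{32\rho^2}.
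$$
At $\rho=1$ this equals $(\beta-2)(5\beta-6)/32$. So $b_2=0$ at $(2,1)$, and \eqref{eq:m5} shows that $b_4<0$ on all of $[-y_1,y_1]$ at these parameters. Fix $\beta<2$ close to $2$. For all $\rho$ close enough to $1$, we then have $b_2<0$ and $b_4<0$, which gives (b). Condition (c) persists by continuity, and (a) holds as $\rho\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(2)]
For $m\le3$, use the first part of Theorem \ref{thm:1}. Let $m=4$, and consider the limiting weight $w_*=e^{-r^2/2}\cosh q$. The cone has zero weighted mean curvature for $w_*$. Its second fundamental form has squared norm $6/r^2$, and $-\partial_{\mathbf n}^2\log w_*=1-r^2$ on it. By the second variation formula \cite{RCBM}, a normal variation $\phi(r)$ changes the weighted area, to second order, by a positive multiple of
$$
\int_0^\infty\Bigl(\phi'^2-\bigl(\tfrac6{r^2}+1-r^2\bigr)\phi^2\Bigr)r^6e^{-r^2/2}\,dr.
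$$
For $\phi=r^{-2}e^{-r^2/4}$ this integral equals
$$
\int_0^\infty\bigl(-2+r^2+\tfrac54r^4\bigr)e^{-r^2}\,dr=-\frac{9\sqrt\pi}{32}.
$$
It stays negative when $\phi$ is cut off near $0$ and $\infty$, since cutting off at radius $\eps$ costs $O(\eps)$. So there is a set $E$ that agrees with $C^+$ outside a compact set and has smaller $w_*$-perimeter. As $\rho\to1$, the quotient $P_\mu(E)/P_0$ tends to a limit less than $1$. Also $\mu(E)\to\frac12$, because $c_\rho\to0$. Thus $E$ has a smaller Cheeger ratio than $C^\pm$ for $\rho$ close to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Suppose that (1) fails along a sequence $m\to\infty$. By Theorem \ref{thm:2}(1), we have $\sqrt m\,\rho\le7$ along it. So we may assume that $\sqrt m\,\rho\to\delta$ with $\delta^2>\log2$. If $|\mu(E)-\frac12|\le\frac14$, Proposition \ref{prop:high}(1) gives, for large $m$,
$$
P_\mu(E)\ge P_0\bigl(1-2|\mu(E)-\tfrac12|\bigr)=2P_0\min\{\mu(E),1-\mu(E)\},
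$$
with equality only for $C^\pm$. By Lemma \ref{lem:basic}(2), all other sets have Cheeger ratio at least $\sqrt{2/\pi}-o(1)$. On the other hand, $2P_0\to\sqrt{2/\pi}/K_\delta<\sqrt{2/\pi}$. So the Cheeger sets are exactly $C^\pm$ for large $m$, a contradiction.

Under both components, $(u_1+v_1)/\sqrt2$ is a centred Gaussian of variance $(1-\rho^2)^{-1}$. The half-space $\{u_1+v_1>0\}$ therefore has Cheeger ratio $\sqrt{2(1-\rho^2)/\pi}$. This is less than $2P_0$ exactly when $\Theta_m(1-\rho^2)^{(m-1)/2}>1$. For large $m$, the latter holds whenever $m\rho^2\le\log2-\eta$. This proves (2).

For $\delta^2>\log2$, the limit of $h_\mu$ follows from (1) and Lemma \ref{lem:basic}(1). For $\delta^2\le\log2$, the same half-space gives $h_\mu\le\sqrt{2/\pi}$. The matching lower bound follows from Proposition \ref{prop:high}(2) and \eqref{eq:I} for sets with $|\mu(E)-\frac12|\le\frac14$, and from Lemma \ref{lem:basic}(2) for the others.
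\end{proof}

\end{document}
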